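# The Memory Cost of Statistical Optimality in Kernel K-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory $k$-means needs in order to be statistically optimal. For a fixed number $k\ge2$ of clusters, and for both the linear and the Gaussian kernel, the smallest excess risk attainable from $n$ i.i.d. samples with $s$ bits of memory is $\min(n,s)^{-1/2}$, up to logarithmic factors and over a wide range of input dimensions. The lower bound holds for every algorithm that makes polylogarithmically many passes, already in polylogarithmic dimension. The upper bound is attained by a one-pass multilevel Nyström method, which in $\mathbb R^d$ reaches the optimal rate with $\tilde O(n+d)$ bits. For growing $k$ we prove a lower bound of $\sqrt{k/s}$, up to a factor $n^{o(1)}$.

## 1 Introduction

On large datasets, memory is often the first resource that a kernel method exhausts. Exact kernel $k$-means stores an $n\times n$ matrix and, for fixed $k$, attains the optimal excess risk $1/\sqrt n$. Calandriello and Rosasco [1] showed that about $\sqrt n$ Nyström landmarks preserve this rate, which lowers the memory to $n\sqrt n$. Their result does not say how far memory can be reduced before accuracy must suffer.

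One might expect much larger savings. In kernel least squares, one pass of stochastic gradient descent on about $\sqrt n$ features attains the rate $1/\sqrt n$ [6]. Online $k$-means stores little more than its centroids. Even if a small memory slows learning, additional samples might compensate.

We show that the threshold is linear in $n$, and that additional samples do not compensate. For fixed $k$, and up to logarithms, an algorithm with $s$ bits can be as accurate as exact $k$-means on $s$ samples, and no more accurate. In particular, learning Euclidean $k$-means to excess risk $\varepsilon$ from polynomially many samples takes $\tilde\Theta(d+\varepsilon^{-2})$ bits once $d$ is at least polylogarithmic.

The upper bound stores a few samples at high resolution and many samples at low resolution, and does the same with the landmarks. The lower bound hides a weak, rapidly oscillating signal that changes which clustering is optimal. It is unconditional.

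Section 2 fixes the model and Section 3 describes the algorithm. Section 4 states the bounds and compares them with earlier work, and Section 5 discusses their limits. Complete proofs are in the appendix.

## 2 Background

**Notation.** A kernel $\mathcal K$ on $\mathcal X$ has a feature map $\varphi$ into a separable Hilbert space $\mathcal H$, with $\|\varphi(x)\|\le1$. The samples $x_1,\dots,x_n$ are i.i.d. from $\mu$, with empirical measure $\mu_n$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms of the sample size and the dimension.

**The $k$-means objective.** A codebook $\mathbf C=(\mathbf c_1,\dots,\mathbf c_k)$ has loss $\ell_{\mathbf C}(x)=\min_j\|\varphi(x)-\mathbf c_j\|^2$ and risk $W(\mathbf C,\mu)=\mathbb E\,\ell_{\mathbf C}$. Its excess risk is $W(\mathbf C,\mu)-W^*(\mu)$, where $W^*$ is the smallest risk. Projecting centroids on the unit ball only lowers the loss, so we may assume $0\le\ell_{\mathbf C}\le4$. An optimal codebook exists, by weak compactness and Fatou's lemma.

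**Proposition 1** ([2, 3]). *Over codebooks in the unit ball, $\mathbb E\sup_{\mathbf C}|W(\mathbf C,\mu_n)-W(\mathbf C,\mu)|=O(k/\sqrt n)$. The empirical risk minimizer (ERM) has expected excess risk $\tilde O(\sqrt{k/n})$.*

For any embedding $z(x)$, minimizing the risk is equivalent to maximizing the expectation of the *gain* $g_{\mathbf C}=\max_j(2\langle\mathbf c_j,z\rangle-\|\mathbf c_j\|^2)$. Since $2\langle\mathbf c,z\rangle-\|\mathbf c\|^2\le\langle\mathbf c/\|\mathbf c\|,z\rangle^2$, every $\mathbf c$ satisfies

$$\mathbb E\big(2\langle\mathbf c,z\rangle-\|\mathbf c\|^2\big)_+\le\|\mathbb E\,zz^\top\|.\tag{1}$$

A partition $\mathcal V=(V_1,\dots,V_k)$ with cell means $\bar{\mathbf c}_j=\mathbb E[z\mid V_j]$ has value $\mathrm{val}_z(\mathcal V)=\sum_j\mu(V_j)\|\bar{\mathbf c}_j\|^2$. For every $\mathbf C$,

$$\mathrm{val}_z(\mathcal V)-\sum_j\mu(V_j)\|\mathbf c_j-\bar{\mathbf c}_j\|^2\le\mathbb E\,g_{\mathbf C}\le\mathrm{val}_z(\text{Voronoi partition of }\mathbf C).\tag{2}$$

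**Definition 1.** A *$(p,s)$-algorithm* reads $x_1,\dots,x_n$ in this order $p$ times, and keeps a state in $\{0,1\}^s$ between samples. Each update is an arbitrary measurable function of the state, the current sample, the time and a random seed. The output $\hat{\mathbf C}$ is a function of the last state and the seed. The minimax excess risk is

$$\mathcal M(n,s,p)=\inf_{(p,s)\text{-algorithms}}\ \sup_\mu\ \big(\mathbb E\,W(\hat{\mathbf C},\mu)-W^*(\mu)\big).$$

This is the usual model for memory–sample trade-offs [11, 12]. Our lower bounds allow a seed of any length. Our algorithm pays for its seed.

## 3 Algorithm

Nyström $k$-means keeps about $\sqrt n$ coordinates of every sample. The later coordinates have little influence on the objective, so their influence can be estimated from fewer samples, as in multilevel Monte Carlo [7].

**Multilevel Nyström $k$-means.** We use an embedding $z=(z_0,\dots,z_{L-1})$ made of $L$ blocks. Let $P_t$ keep the first $t$ blocks. For a codebook in the embedded space, set

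$$g^t_{\mathbf C}=\max_j\big(2\langle\mathbf c_j,P_tz\rangle-\|P_t\mathbf c_j\|^2\big),\qquad h^t_{\mathbf C}=g^{t+1}_{\mathbf C}-g^t_{\mathbf C}.$$

The full gain is $g^L_{\mathbf C}=\sum_{t<L}h^t_{\mathbf C}$, and $h^t_{\mathbf C}$ depends only on $z_0,\dots,z_t$.

> **Algorithm 1.** Every step uses fresh samples. Stored vectors are rounded to Euclidean accuracy $2^{-L}$, and $A_0$ is a large constant.
>
> 1. Put $r_0=\varphi$. For $t=0,\dots,L-1$, put $u_t=S_tr_t$, with $S_t$ as in Section 3.1, and store $u_t(x)$ for $m_t=A_0L2^t$ landmarks. Let $\Pi_t$ project on the span of these stored vectors. Let $z_t$ list the coordinates of $\Pi_tu_t$ in an orthonormal basis of that span, and put $r_{t+1}=u_t-\Pi_tu_t$.
> 2. Store $z(x)$ for $2^L$ samples. Let $\mathcal B$ be the convex hull of these vectors and the origin.
> 3. For each $t<L$, store $(z_0,\dots,z_t)(x)$ for $n_t=4^L2^{-t}$ samples, and let $\hat{\mathbb E}_t$ average over them. Find $\tilde{\mathbf C}\in\mathcal B^k$ maximizing $\hat g(\mathbf C)=\sum_t\hat{\mathbb E}_th^t_{\mathbf C}$.
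> 4. Assign each of $2^L$ samples to the centroid of $\tilde{\mathbf C}$ nearest to $z(x)$. Output the mean of $\varphi(x)$ in each group, or $0$ for an empty group.

If a vector to be stored has norm above $2$, the algorithm stops and outputs $0$.

### 3.1 Sketching the landmarks

For a general kernel we take $S_t=I$ and keep the samples of steps 1 and 4 as inputs. The embedding is then computed from kernel evaluations.

For the linear kernel on $\mathbb R^d$, this would cost about $d2^L$ numbers. We instead let $S_t$ have $D_t=L4^L2^{-t}$ rows, with uniform $4L$-wise independent entries $\pm D_t^{-1/2}$, and we keep running sums in step 4. Each level halves the bound on the second moment of the residual. The next level can therefore use a sketch half as long, which pays for twice as many landmarks.

**Lemma 1.** *Let $L$ be large and let $\mu$ have at most $32^L$ support points. In both variants, the following hold with probability $1-O(2^{-L})$:*

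- *$\|u_t\|\le2$ and $\|z\|\le2$ on the support;*
- *$\|\mathbb E\,z_tz_t^\top\|=O(2^{-t})$ for every $t$;*
- *$|\mathrm{val}_z(\mathcal V)-\mathrm{val}_\varphi(\mathcal V)|=O(kL2^{-L})$ for every partition $\mathcal V$.*

The proof of Theorem 1 removes the restriction on the support.

## 4 Theoretical analysis

**Theorem 1.** *For every $N$, a suitable choice of $L$ makes Algorithm 1 read $O(N)$ samples in one pass and attain expected excess risk $\tilde O(k/\sqrt N)$ for every $\mu$. For any kernel it stores $\tilde O(N)$ bits and $\tilde O(\sqrt N)$ inputs. For the linear kernel on the unit ball of $\mathbb R^d$ it stores $\tilde O(N+kd)$ bits in total.*

The converse covers the linear, Gaussian and inhomogeneous polynomial kernels.

**Theorem 2.** *Let $\mathcal K(x,x')=\sum_{j\ge0}\beta_j\langle x,x'\rangle^j$ on the sphere $\mathbb S^{d-1}$, with $\beta_j\ge0$, $\sum_j\beta_j\le1$ and $\beta_1>0$. There is a constant $A=A(\beta_1)$ such that, for all $k,n\ge2$, $s,p\ge1$ and $d\ge(k\log_2n)^A$,*

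$$\mathcal M(n,s,p)\ \ge\ \frac{(k\log_2n)^{-A}}{\sqrt{\min(n,ps)}}.$$

**Corollary 1.** *Fix $k\ge2$, let $p$ be polylogarithmic in $n$, and let $d\ge(k\log_2n)^A$ for a large enough constant $A$. Then*

$$\mathcal M(n,s,p)=\tilde\Theta\Big(\frac1{\sqrt n}+\frac1{\sqrt s}\Big)$$

*for the linear kernel on the unit ball if $d\le s/\log^A(nd)$, and for a Gaussian kernel of fixed bandwidth on the sphere if $d\le\sqrt s$.*

On the statistical side, memory acts as a sample size. For fixed $k$ the hard distributions have polylogarithmic dimension, so for the linear kernel both a sample and the answer fit in polylogarithmically many bits. Finding the answer at the optimal rate still requires $ps=\tilde\Omega(n)$. With $\tilde O(\sqrt n)$ bits, which suffice for kernel least squares, clustering cannot beat $n^{-1/4}$ by more than logarithms.

On the computational side, the memory $n\sqrt n$ of [1] drops to $\tilde O(n)$ plus the landmarks, and to $\tilde O(n+d)$ overall for the linear kernel. The term $d$ is also necessary. If $\mu$ is a point mass at a random unit vector, each of the $k2^s$ centroids available for a given seed lies within $1/2$ of it with probability $e^{-\Omega(d)}$.

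*Proof sketch of Theorem 1.* By (1), block $t$ adds at most $O(k2^{-t})$ to the expected gain. For a nearly optimal codebook it cannot subtract much more, so $h^t_{\mathbf C}$ is small in $L^1$. This gives the following bound, in which $\Delta(\mathbf C)$ is the excess risk in the embedded space.

**Lemma 2.** *On the event of Lemma 1, with probability $1-O(2^{-L})$, all $\mathbf C\in\mathcal B^k$ satisfy*

$$|\hat g(\mathbf C)-\mathbb E\,g^L_{\mathbf C}|\le\tfrac12\Delta(\mathbf C)+O(kL^52^{-L}).$$

Thus $\tilde{\mathbf C}$ is nearly optimal for $z$, and Lemma 1 transfers its partition to $\varphi$. ∎

*Proof sketch of Theorem 2.* Under the uniform distribution, all rotations of an optimal codebook are optimal. Its loss has a kink across some cell boundary, and so correlates with a high-frequency cosine. We perturb the density by a small multiple of this cosine in a random direction $v$. Any good codebook then carries information about $v$. Each sample can be generated from public randomness and one slightly biased bit, and the next lemma limits what a small memory can extract from such bits. ∎

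From now on, $q=2\lceil\log_2n\rceil+2$. Call a random vector $y\in[-1,1]^n$ *$R$-generic* if $|\mathbb E\prod_iy_i^{\alpha_i}|\le n^{-R}$ whenever $\sum_i\alpha_i\le R$ and some $\alpha_i$ is odd.

**Lemma 3.** *Let $v$ be random and let $y=y(v)$ be $R$-generic, with $R\ge20q^2$. Given $v$, let $b_1,\dots,b_n$ be independent signs with means $\varepsilon y_i$, where*

$$0\le\varepsilon\le\min\Big\{\frac1{8q},\ \frac1{32}\sqrt{\frac{R}{q^3ps}}\Big\}.$$

*Let $U$ be the last state of a deterministic $(p,s)$-algorithm that reads $b$. If $\Pr(v\in E_u)\le e^{-R}$ for a family of sets $E_u$ indexed by states, then $\Pr(v\in E_U)\le1/2$.*

**Earlier work on clustering.** Work after [1] sharpened the dependence on $k$ without memory constraints [3, 4]. For fixed $k$ and accuracy $\varepsilon$, the Nyström methods of [1, 3] store about $\varepsilon^{-3}$ numbers, and streaming coresets store about $d\varepsilon^{-2}$ [8]. Coresets also handle adversarial streams, whereas our bound $d+\varepsilon^{-2}$ uses independence. The space lower bounds of [9] concern summaries of a worst-case dataset that must evaluate *every* codebook. Theorem 2 applies to finding *one* good codebook from i.i.d. data, with several passes. To our knowledge, no tight memory–risk trade-off for $k$-means was known.

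**Earlier work on memory.** Memory–sample lower bounds are known for parities [11] and for several estimation problems [12, 16]. Bounds on the product of memory and samples, as in [12], weaken polynomially as $n$ grows. For parities with bias $\varepsilon$, Garg et al. [13] proved a memory bound proportional to $1/\varepsilon$ and conjectured $1/\varepsilon^2$. Recent preprints give an optimal bound for that problem [14] and treat noiseless parities with many passes [15].

We do not claim the $\varepsilon^{-2}$ phenomenon itself as new. Lemma 3 is the form of it that our two constructions need. Its proof combines the level-$j$ inequalities [24] with a truncation inspired by the analysis of bounded independence plus noise [17]. The high-frequency content of a kink was used for sketching lower bounds in [10]. Hidden directions with oscillating marginals come from [18, 19].

### 4.1 Further results: many clusters

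Theorem 2 deteriorates as $k$ grows. Separate copies of the hard instance do not help, because an algorithm with enough samples can solve them one at a time.

We instead use $k/2$ small gadgets, in the spirit of [20], each with two optimal clusterings. We couple them through rare samples that act as covering constraints, as in hardness reductions for $k$-means [21].

**Theorem 3.** *For all $2\le k\le n$ there is a subset $\mathcal X$ of a Euclidean unit ball, whose points can be stored to accuracy $1/n$ in $e^{O(\sqrt{\log n})}$ bits, such that for the linear kernel and all $s,p\ge1$,*

$$\mathcal M(n,s,p)\ \ge\ e^{-O(\sqrt{\log n})}\min\bigg\{1,\sqrt{\frac{k}{\min(n,ps)}}\bigg\}.$$

On such a set, one can fill the memory with rounded samples and run ERM. By Proposition 1, this matches Theorem 3 up to $n^{o(1)}$ whenever $p=n^{o(1)}$. For inputs with short descriptions, the worst-case exponents of $k$, $n$ and $s$ are therefore all determined.

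## 5 Open questions and conclusions

Up to logarithms, the memory of $k$-means can be reduced to the sample size at no statistical cost. Below that point the risk grows as $1/\sqrt s$.

Several questions remain. The logarithmic exponents in Theorem 2 are large, and the theorem says nothing about small fixed dimension. The dependence on $p$ is matched only for few passes. When both $k$ and $d$ are large, a factor $\sqrt k$ separates the upper and lower bounds. Step 3 of Algorithm 1 is a global optimization, like ERM, and we claim no polynomial running time. Finally, the hard distributions have many nearly optimal clusterings, so margin conditions such as those of [27] may allow much less memory.

## A Proofs

Besides Proposition 1 and the inequalities of Bernstein and McDiarmid, we use five known facts.

- **(F1)** [5, Prop. 8]. Let $\|u\|\le2$, $\Sigma=\mathbb E\,uu^\top$ and $\lambda,\delta\in(0,1)$. Let $\hat\Sigma$ average $uu^\top$ over $m\ge A\lambda^{-1}\log(2/(\lambda\delta))$ samples, with $A$ an absolute constant. Then $\Sigma\preceq2\hat\Sigma+\lambda I$ with probability $1-\delta$.
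- **(F2)** [22, Thm. 9]. Let $S$ have $D$ rows of independent uniform entries $\pm D^{-1/2}$, and let $\Sigma\succeq0$. For $a\ge1$, with probability $1-e^{-a}$,
$$\|\Sigma^{1/2}(S^\top S-I)\Sigma^{1/2}\|=O\Big(\sqrt{a\|\Sigma\|\operatorname{Tr}\Sigma/D}+a\operatorname{Tr}\Sigma/D\Big).$$
- **(F3)** [23]. Given $M$ vectors $w_i$ of norm at most $2$, the Euclidean unit ball is covered by $\exp(O(\theta^{-2}\log2M))$ balls of radius $\theta$ in the seminorm $\max_i|\langle\cdot,w_i\rangle|$.
- **(F4)** [24, Ch. 9]. A polynomial $P$ of degree $j$ in uniform signs satisfies $\|P\|_m\le(m-1)^{j/2}\|P\|_2$ for $m\ge2$.
- **(F5)** [25]. If $x$ is uniform on $\mathbb S^{d-1}$, the first $k$ coordinates of $\sqrt d\,x$ are within $O(k/d)$ of a standard Gaussian vector in total variation.

### Proof of Lemma 1

Write $\Sigma_t=\mathbb E\,r_tr_t^\top$ and $Q_r(f)=\|\mathbb E[fr]\|^2$. We show by induction that, on the support,

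$$\|\Sigma_t\|\le2^{-t},\qquad\|r_t\|^2+\sum_{t'<t}\|z_{t'}\|^2\le(1+1/L)^t.$$

Both hold for $t=0$.

Let $\Sigma\succeq0$ have rank at most $32^L$, and put $X=\Sigma^{1/2}(S_t^\top S_t-I)\Sigma^{1/2}$. Then $\|X\|^{2L}\le\operatorname{Tr}X^{2L}\le32^L\|X\|^{2L}$. The trace has degree $4L$ in the entries of $S_t$, so its expectation is the same as under full independence. Integrating (F2) and applying Markov's inequality shows that the bound in (F2) holds with $a=L$, a larger constant, and failure probability $2^{-8L}$.

Apply this to $\Sigma_t$, and to $r_t(x)r_t(x)^\top$ for each support point $x$. We can write $\mathbb E[fr_t]=\Sigma_t^{1/2}w$ with $\|w\|\le\|f\|_2$. For large $L$, this gives

$$|Q_{u_t}(f)-Q_{r_t}(f)|=O(2^{-L})\|f\|_2^2,\qquad\|u_t\|^2\le(1+1/L)\|r_t\|^2.\tag{3}$$

If $S_t=I$, (3) is trivial. The norm bound for $t+1$ follows by Pythagoras.

Next apply (F1) to $u_t$, with $\lambda=2^{-t-2}$ and $\delta=4^{-L}$. Each landmark is within $2^{-L}$ of the range of $\Pi_t$, so $\|\Sigma_{t+1}\|\le2\cdot4^{-L}+\lambda\le2^{-t-1}$. This completes the induction, with total failure probability $O(2^{-L})$.

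By (3), $\|\mathbb E\,z_tz_t^\top\|\le\|\mathbb E\,u_tu_t^\top\|=O(2^{-t})$. Since $Q_{u_t}=Q_{z_t}+Q_{r_{t+1}}$ and $\|\Sigma_L\|\le2^{-L}$, summing (3) gives $|Q_z(f)-Q_\varphi(f)|=O(L2^{-L})\|f\|_2^2$. Take $f=1_{V_j}/\sqrt{\mu(V_j)}$ and sum over $j$. ∎

### Proof of Lemma 2

Condition on steps 1 and 2 of the algorithm.

*The increments are small.* We have $h^t_{\mathbf C}\le\max_j(2\langle\mathbf c_{j,t},z_t\rangle-\|\mathbf c_{j,t}\|^2)$, where $\mathbf c_{j,t}$ is block $t$ of $\mathbf c_j$. By (1) and Lemma 1, $\mathbb E(h^t_{\mathbf C})_+=O(k2^{-t})$.

The function $g^t_{\mathbf C}$ is the gain of the codebook $P_t\mathbf C$, so its expectation is at most the optimal gain. Hence $\sum_{t'\ge t}\mathbb E\,h^{t'}_{\mathbf C}\ge-\Delta(\mathbf C)$, and so $\mathbb E\,h^t_{\mathbf C}\ge-\Delta(\mathbf C)-O(k2^{-t})$. Therefore

$$\mathbb E|h^t_{\mathbf C}|\le\Delta(\mathbf C)+O(k2^{-t}).\tag{4}$$

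*Covering.* Fix $\theta\le1$. Following Maurey (see [26]), sample vertices of $\mathcal B$ according to a convex representation of $\mathbf c\in\mathcal B$. This shows that $\mathbf c$ is within $\sqrt\theta$ of an average of $\lceil9/\theta\rceil$ vertices. There are $e^{O(L/\theta)}$ such averages.

By (F3), a ball of radius $\sqrt\theta$ has a $\theta$-cover of size $e^{O(L/\theta)}$ in the seminorm $\max_x|\langle\cdot,P_tz(x)\rangle|$, where $x$ ranges over the support. We also round the offsets $\|P_t\mathbf c_j\|^2$ to multiples of $\theta$. It follows that $\{h^t_{\mathbf C}:\mathbf C\in\mathcal B^k\}$ has a uniform $\theta$-cover of size $e^{O(kL/\theta)}$ on the support.

*Chaining.* For $h=h^t_{\mathbf C}$ and $0\le i\le L$, take a $2^{-i}$-approximant $f$ from the cover, and put $h_i=\operatorname{sign}(f)(|f|-2^{-i})_+$. Then $|h_i|\le|h|$ and $|h_i-h|\le2^{1-i}$. Put $h_{-1}=0$.

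The difference $w=h_i-h_{i-1}$ ranges over $e^{O(kL2^i)}$ functions. It satisfies $|w|=O(2^{-i})$, so $\mathbb E\,w^2=O(2^{-i}\mathbb E|w|)$, and $\mathbb E|w|\le2\mathbb E|h|$. Apply Bernstein's inequality, take a union bound over $w,i,t$, and sum over $i$. With probability $1-O(2^{-L})$, for all $h$ and $t$,

$$|\hat{\mathbb E}_th-\mathbb E\,h|=O\Big(L\sqrt{kL\,\mathbb E|h|/n_t}+kL^2/n_t+2^{-L}\Big).$$

The last term covers both $h-h_L$ and the rounding of stored vectors.

Insert (4) and $n_t=4^L2^{-t}\ge2^L$, and sum over $t$. The total is $O\big(kL^32^{-L}+\sqrt{kL^52^{-L}\Delta(\mathbf C)}\big)$, which is at most $\frac12\Delta(\mathbf C)+O(kL^52^{-L})$. ∎

### Proof of Theorem 1 and Corollary 1

Take $L$ above a large constant, with $4^L\asymp N$. The algorithm reads $O(4^L)$ samples.

*Reduction to finite support.* Let $\mu'$ be the empirical measure of $32^L$ draws from $\mu$. With probability $1-O(2^{-L})$, the $O(4^L)$ draws from $\mu'$ use distinct indices, and they are then i.i.d. from $\mu$. By Proposition 1, the risks under $\mu$ and $\mu'$ differ uniformly by $O(k2^{-L})$ in expectation. It therefore suffices to treat distributions with at most $32^L$ support points.

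*Risk.* Fix a partition and a bounded embedding, and let $\hat{\mathbf c}_j$ be the empirical cell means of $m$ fresh samples. If $N_j$ samples fall in $V_j$, then $\mathbb E[\|\hat{\mathbf c}_j-\bar{\mathbf c}_j\|^2\mid N_j]=O(1/(N_j+1))$. Also $\mathbb E[1/(N_j+1)]\le1/(m\mu(V_j))$. Hence

$$\mathbb E\sum_j\mu(V_j)\|\hat{\mathbf c}_j-\bar{\mathbf c}_j\|^2=O(k/m).\tag{5}$$

Apply (2) and (5) to an optimal partition for $z$. This shows that $\mathcal B^k$ contains a codebook $\mathbf C^\circ$ with $\mathbb E\,\Delta(\mathbf C^\circ)=O(k2^{-L})$. Since $\hat g(\tilde{\mathbf C})\ge\hat g(\mathbf C^\circ)$, Lemma 2 gives

$$\Delta(\tilde{\mathbf C})\le3\Delta(\mathbf C^\circ)+O(kL^52^{-L}).$$

By (2) and Lemma 1, the partition used in step 4 has $\mathrm{val}_\varphi$ within $\Delta(\tilde{\mathbf C})+O(kL2^{-L})$ of the optimum. By (2) and (5), step 4 loses a further $O(k2^{-L})$. Rounding and the failure events contribute $O(2^{-L})$. The expected excess risk is thus $O(kL^52^{-L})$.

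*Memory.* Steps 2 and 3 store $O(L^24^L)$ numbers of $O(L)$ bits each. For a general kernel, steps 1 and 4 store $O(L2^L)$ inputs. For the linear kernel, step 1 stores $\sum_tm_tD_t=O(L^34^L)$ numbers of $O(L)$ bits, and seeds of $O(L^2(L+\log d))$ bits. Step 4 then stores $O(kd(L+\log d))$ bits.

For Corollary 1, take $N\asymp\min\{n,s/\mathrm{polylog}(nd)\}$ and combine with Theorem 2. In the Gaussian case, first round the inputs to a $1/n$-net of the sphere. The feature map is Lipschitz, so every risk changes by $O(1/n)$. ∎

### Proof of Lemma 3

Let $\mathbb E_0$ denote expectation when $b$ is uniform and independent of $v$. All $L^m$ norms below refer to this law.

For an interval $I\subseteq[n]$, let $\tau_I$ list the states on entering and on leaving $I$ in every pass. It has $B=2ps$ bits. Define

$$Z_I=\mathbb E_0\Big[\prod_{i\in I}(1+\varepsilon y_ib_i)\ \Big|\ v,\tau_I\Big]=\sum_{j\ge0}Z_I^j,\qquad Z_I^j=\varepsilon^j\sum_{S\subseteq I,\,|S|=j}y_S\,\mathbb E_0[b_S\mid\tau_I],$$

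where $y_S=\prod_{i\in S}y_i$, and likewise for $b_S$. Then $Z_I\ge0$, and $Z_{[n]}$ is the likelihood ratio of $(v,\tau_{[n]})$.

*Step 1: factorization.* Split $I$ into adjacent intervals $J,J'$. Fixing $(\tau_J,\tau_{J'})$ imposes three separate conditions:

- $b_J$ takes each entry state listed in $\tau_J$ to the listed exit state;
- $b_{J'}$ does the same for $\tau_{J'}$;
- the remaining bits produce the other transitions between listed states.

So $b_J$ and $b_{J'}$ are conditionally independent. Each has the law it would have given its own record alone. Since $(\tau_J,\tau_{J'})$ determines $\tau_I$,

$$Z_I=\mathbb E_0[Z_JZ_{J'}\mid v,\tau_I].\tag{6}$$

This is an identity of polynomials in $y$, so it also holds degree by degree.

*Step 2: low degrees are small.* Put $r=\lfloor R/q\rfloor$ and $M=e^{R/(16q^2)}$. We claim that

$$\|Z_I^j\|_q\le4^{-j}M\qquad(0\le j\le r).\tag{7}$$

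The case $j=0$ is clear. For $j\ge1$, fix a value of $\tau_I$ of probability $\pi$, and let $c_S=\mathbb E_0[b_S\mid\tau_I]$ for $|S|=j$.

Expand $\mathbb E_y(\sum_Sc_Sy_S)^q$, recalling that $q$ is even. The terms with all exponents even contribute at most $\mathbb E_b(\sum_S|c_S|b_S)^q\le(q-1)^{jq/2}\|c\|_2^q$, by (F4). The others contribute at most $n^{-R}\|c\|_1^q\le\|c\|_2^q$. The total is at most $q^{jq/2}\|c\|_2^q$.

Take $m=q+B/j$. Hölder's inequality and (F4) give

$$\|c\|_2^2=\mathbb E_0\Big[\sum_Sc_Sb_S\ \Big|\ \tau_I\Big]\le\pi^{-1/m}m^{j/2}\|c\|_2.$$

Averaging over $\tau_I$, we have $\mathbb E_0\pi^{-q/m}\le(\mathbb E_0\pi^{-1})^{q/m}\le2^{Bq/m}\le2^{jq}$. Therefore

$$\|Z_I^j\|_q\le\big(4\varepsilon^2q(q+B/j)\big)^{j/2}\le4^{-j}\big(1+64\varepsilon^2qB/j\big)^{j/2}\le4^{-j}e^{32\varepsilon^2qB}\le4^{-j}M.$$

*Step 3: high degrees can be discarded.* Let $P_I=\sum_{j\le r}Z_I^j$ and $\delta_I=\|P_I-Z_I\|_1$. By (7), $\|P_I\|_q\le2M$. Both $P_I$ and $Z_I$ have mean $1$, so $\delta_I=2\mathbb E_0(P_I-Z_I)_+$. By (6),

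$$P_I-Z_I=\mathbb E_0[P_JP_{J'}-Z_JZ_{J'}-T\mid v,\tau_I],\qquad T=\sum_{j,j'\le r,\ j+j'>r}Z_J^jZ_{J'}^{j'}.$$

By (7) and Cauchy–Schwarz, $\|T\|_1\le M^2\sum_{j>r}(j+1)4^{-j}\le M^22^{-r}$.

Put $e_J=\min(|P_J|,|P_J-Z_J|)$. Nonnegativity of $Z_J$ and $Z_{J'}$ gives

$$(P_JP_{J'}-Z_JZ_{J'})_+\le|P_J|e_{J'}+|P_{J'}|e_J.$$

Indeed, if both $P$'s are nonnegative, use $Z\ge P-e\ge0$ for each. If their signs differ, the left side is zero. If both are negative, then $e=|P|$ for each.

Let $\theta=1/(q-1)$. Hölder's inequality and interpolation give

$$\mathbb E_0|P_{J'}|e_J\le\|P_{J'}\|_q\|e_J\|_q^{\theta}\|e_J\|_1^{1-\theta}\le4M^2\delta_J^{1-\theta}.$$

Hence $\delta_I\le16M^2\max(\delta_J,\delta_{J'})^{1-\theta}+2M^22^{-r}$. Singletons have $\delta_I=0$. By induction on $h$, intervals of length at most $2^h$ satisfy

$$\delta_I\le(18M^2)^h\,2^{-r(1-\theta)^h}.$$

For $h=\lceil\log_2n\rceil$ we have $h<q/2$ and $(1-\theta)^h\ge1/2$. Since $r\ge R/(2q)$, this gives $\delta_{[n]}\le\exp(1.45q-0.11R/q)\le e^{-3}$.

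*Step 4: conclusion.* Under $\mathbb E_0$, the state $U$ is independent of $v$, so $\{v\in E_U\}$ has probability at most $e^{-R}$. Its true probability is

$$\mathbb E_0\big[Z_{[n]}1\{v\in E_U\}\big]\le\delta_{[n]}+\|P_{[n]}\|_2\,e^{-R/2}\le e^{-3}+2Me^{-R/2}\le\tfrac12.\qquad∎$$

### From biased bits to clustering

Let $a=(x^+,x^-)$ be a random pair of inputs, let $v$ be an independent parameter, and let $y_v(a)\in[-1,1]$. Let $\mu_0$ be the law of $x^b$ for a fair sign $b$. Define

$$D(\mathbf C,v)=\tfrac12\,\mathbb E_a\big[y_v(a)\big(\ell_{\mathbf C}(x^-)-\ell_{\mathbf C}(x^+)\big)\big].$$

**Lemma 4.** *Let $\gamma>0$ and $R\ge20q^2$. Suppose that:*

1. *for every $v$, some $\mu_0$-optimal codebook $\mathbf C_v$ has $D(\mathbf C_v,v)\ge\gamma$;*
2. *every $\mathbf C$ in the unit ball has $\Pr_v(D(\mathbf C,v)\ge\gamma/2)\le e^{-R}$;*
3. *with probability at least $1/2$ over i.i.d. pairs $a_1,\dots,a_n$, the vector $(y_v(a_i))_i$ is $R$-generic.*

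*Then $\mathcal M(n,s,p)=\Omega\big(\gamma q^{-3/2}\min\{1,\sqrt{R/N}\}\big)$, where $N=\min(n,ps)$.*

*Proof.* Put $\varepsilon=\min\{1/(8q),\frac1{32}\sqrt{R/(q^3N)}\}$. Let $\mu_v$ be the law of $x^b$ when $\mathbb E[b\mid a]=\varepsilon y_v(a)$. Then $W(\mathbf C,\mu_v)=W(\mathbf C,\mu_0)-\varepsilon D(\mathbf C,v)$. Comparison with $\mathbf C_v$ shows that $\mathbf C$ has excess risk at least $\varepsilon(\gamma-D(\mathbf C,v))$ under $\mu_v$.

Fix the seed, and fix pairs for which the vector in condition 3 is generic. The learner becomes a deterministic $(p,s)$-algorithm reading $b_1,\dots,b_n$. If $n<ps$, replace it by the $(1,n)$-algorithm that stores $b$ and returns the same output.

By Lemma 3 and condition 2, $D(\hat{\mathbf C},v)<\gamma/2$ with probability at least $1/2$. Averaging over the pairs, the seed and $v$, the excess risk is at least $\varepsilon\gamma/8$. ∎

### Proof of Theorem 2

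Let $R=20q^2$ and $\omega=A_1kq^3$, where $A_1$ is a large integer depending on $\beta_1$. By restricting to a subsphere, we may assume $d=\omega^{36}$. Let $x,x^+,x^-,v$ be independent and uniform on the sphere, and write $z=\sqrt d\,x$. For a frequency $\lambda\ge\omega$ and a phase $\vartheta$ chosen in Step 3, put

$$f_v(x)=\cos(\lambda\langle v,z\rangle+\vartheta),\qquad y_v(a)=\tfrac12\big(f_v(x^+)-f_v(x^-)\big).$$

Then $\mu_0$ is uniform and $D(\mathbf C,v)=-\frac12\operatorname{Cov}(f_v,\ell_{\mathbf C})$. We verify the conditions of Lemma 4 with $\gamma=\beta_1\omega^{-52}/4$, which proves the theorem.

*Step 1: conditions 2 and 3.* The coordinate $x_1$ has density proportional to $(1-u^2)^{(d-3)/2}$. In its characteristic function, move the contour to $w=u+i(1-u^2)/\sqrt d$. On this contour, $|1-w^2|\le(1-u^2)(1+3/d)$ and $|w'|\le2$. Hence, for all $\lambda'\ge\omega$,

$$|\mathbb E\,e^{i\lambda'z_1}|\le2e^{3/2}\,\mathbb E\,e^{-\lambda'(1-x_1^2)}=O(e^{-\omega/2}),\tag{8}$$

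where we used $\Pr(|x_1|>u)\le2e^{-du^2/2}$.

Let $m$ be odd. The function $(y_vy_{v'})^m$ is a trigonometric polynomial in four phases, and the absolute values of its coefficients sum to at most $1$. Its constant term is zero, because $y_v^m$ is antisymmetric in its two phases.

If $|\langle v,v'\rangle|\le1/2$, every nontrivial integer combination of $v$ and $v'$ has norm at least $1$. So (8) bounds the expectation of each nonconstant monomial. For independent $v,v'$, this gives

$$\mathbb E_{v,v'}\big|\mathbb E_a(y_vy_{v'})^m\big|\le\xi,\qquad\xi=O(e^{-\omega/2}).\tag{9}$$

If $\alpha$ has an odd entry, then

$$\mathbb E_{a_1,\dots,a_n}\Big(\mathbb E_v\prod_iy_v(a_i)^{\alpha_i}\Big)^2=\mathbb E_{v,v'}\prod_i\mathbb E_a(y_vy_{v'})^{\alpha_i}\le\xi.$$

There are at most $n^{2R}$ relevant $\alpha$. By Markov's inequality, genericity fails with probability at most $n^{4R}\xi\le1/2$. This is condition 3.

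Next, $D(\mathbf C,v)=\langle y_v,F\rangle$ in $L^2(a)$, where $|F|\le2$. By (9) with $m=1$,

$$\mathbb E_vD(\mathbf C,v)^2\le4\|\mathbb E_v\,y_v\otimes y_v\|_{\rm HS}=4\big(\mathbb E_{v,v'}\langle y_v,y_{v'}\rangle^2\big)^{1/2}\le4\sqrt\xi.$$

So $\Pr_v(D\ge\gamma/2)\le16\sqrt\xi/\gamma^2\le e^{-R}$. This is condition 2.

*Step 2: an optimal loss is nearly piecewise affine.* Realize $\varphi(x)$ as $(\sqrt{\beta_j}\,x^{\otimes j})_j$. Enlarging $\mathcal H$ in this way does not change $W^*$. Write $\varphi-\mathbb E\varphi=\sqrt{\beta_1/d}\,(z,\zeta)$. This vector has constant norm, by rotation invariance.

The kernel $\mathcal K-\beta_1\langle x,x'\rangle$ is diagonal in spherical harmonics. Its eigenvalue in degree one is $\sum_{j\ne1}\beta_j\mathbb E\,x_1^{j+1}\le3/d^2$. In each higher degree the multiplicity is at least $d^2/2$ and the trace is at most $1$, so the eigenvalue is at most $2/d^2$. Centering removes degree zero. Hence $\|\mathbb E\,\zeta\zeta^\top\|\le\eta:=3/(\beta_1d)$.

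Take an optimal codebook $\mathbf C$ and discard centroids whose cells are null. Its cells $V_j$ have masses $p_j>0$. In the coordinates $(z,\zeta)$, its centroids are $(m_j,e_j)=\mathbb E[(z,\zeta)\mid V_j]$. By Cauchy–Schwarz, $p_j\|m_j\|^2\le1$ and $p_j\|e_j\|^2\le\eta$.

Let $\Gamma$ be its gain in these coordinates, so that $\ell_{\mathbf C}=\text{const}-(\beta_1/d)\Gamma$. Put

$$G(z)=\max_j\big(2\langle m_j,z\rangle-\|m_j\|^2\big).$$

On $V_j$ we have $\Gamma-G\le2\langle e_j,\zeta\rangle$. Hence $\mathbb E(\Gamma-G)_+\le2\sum_j\sqrt{p_j\eta}\,\|e_j\|\le2k\eta$. Optimality gives $\mathbb E\,\Gamma\ge\mathbb E\,G$, so

$$\mathbb E|\Gamma-G|\le4k\eta.\tag{10}$$

Also $2/\pi\le(\mathbb E|z_1|)^2\le\mathbb E\,\Gamma\le2k$. The middle inequality compares $\mathbf C$ with the two centroids $\pm\mathbb E|z_1|$ on the first axis.

View $G$ as a function on a $k$-dimensional subspace containing the $m_j$. The largest cell has $\|m_j\|\le\sqrt k$, and the maximum defining $G(w)$ is attained at the $m_j$ nearest to $w$. Therefore

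$$|G(w)|\le\|w\|^2+2k,\qquad\|\nabla G(w)\|\le4\|w\|+2\sqrt k.\tag{11}$$

Let $\mathbf g$ be standard Gaussian on this subspace. By (F5), (11) and Cauchy–Schwarz, every function $|f|\le1$ on the subspace satisfies

$$|\mathbb E(Gf)(z)-\mathbb E(Gf)(\mathbf g)|=O(k^{3/2}/\sqrt d).\tag{12}$$

In particular, $\mathbb E\,G(\mathbf g)\ge1/2$.

*Step 3: a kink produces a high frequency.* The function $G$ is convex and $G(0)\le0$. By the divergence theorem,

$$\tfrac12\le\mathbb E\langle\nabla G(\mathbf g),\mathbf g\rangle=\sum_{i<j}2\|m_i-m_j\|\,\mathrm{area}(F_{ij}).$$

Here $F_{ij}$ is the common Voronoi facet of distinct points $m_i,m_j$, and area means Gaussian surface area. Some term is at least $k^{-2}$. Let its facet lie in $\{\langle u,w\rangle=t_0\}$, with $\|u\|=1$.

Put $h(t)=\mathbb E[G(\mathbf g)\mid\langle u,\mathbf g\rangle=t]$, and let $\rho$ be the standard normal density. The function $h$ is convex, and $\partial_uG$ jumps by $2\|m_i-m_j\|$ across the facet. So the positive measure $\rho h''$ has an atom of mass at least $k^{-2}$ at $t_0$.

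For $H=h\rho$ we have $H''=\rho h''+(2h'\rho'+h\rho'')$. By (11), the bracket is uniformly $O(k)$, and $\|H\|_1=O(k)$.

Let $\Lambda\sim N(0,\omega^{14})$. Integrate $H''$ against $e^{-\omega^{14}(t-t_0)^2/2}=\mathbb E\cos(\Lambda(t-t_0))$, and integrate by parts twice. This gives

$$k^{-2}-O(k\omega^{-7})\le\mathbb E[\Lambda^2J(\Lambda)],\qquad J(\lambda)=-\int\cos(\lambda(t-t_0))H(t)\,dt.$$

The event $|\Lambda|\le\omega$ contributes $O(k\omega^{-4})$, so its complement contributes at least $k^{-2}/2$. Since $J$ is even and $\mathbb E\Lambda^2=\omega^{14}$, some $\lambda\ge\omega$ has $J(\lambda)\ge\omega^{-16}$.

Fix this $\lambda$ and put $\vartheta=\pi-\lambda t_0$. By (8), (10) and (12),

$$\operatorname{Cov}(f_u,\Gamma)\ge\omega^{-16}-O(k^{3/2}\omega^{-18})-4k\eta-O(ke^{-\omega/2})\ge\tfrac12\omega^{-16}.$$

Thus $D(\mathbf C,u)=\frac{\beta_1}{2d}\operatorname{Cov}(f_u,\Gamma)\ge\gamma$. Rotating $u$ to $v$ gives condition 1. ∎

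### Proof of Theorem 3

Let $A_2$ be a large constant. If $k\le e^{A_2\sqrt{\log n}}$, apply Theorem 2 in the smallest dimension it allows. Otherwise, put $K=\lfloor k/2\rfloor$ and take an odd integer $t\asymp\sqrt{\log n}$. Put $w=c\,16^{-t}t^{-10}$ for a small constant $c>0$. Then $K\ge1/w$.

*Construction.* Let $o_j,e_j$, for $j\in[K]$, be orthonormal. We use two kinds of points.

- The *anchors* of block $j$ are $6o_j+\alpha e_j$, with $\alpha\in\{-1,0,1\}$. Let $\nu$ be uniform on all anchors.
- A *probe* is $\sum_{j\in T}(6o_j+\sigma_je_j)$, where $T$ is a uniform $t$-subset of $[K]$ and the $\sigma_j$ are uniform signs. Let $\rho$ be its law.

Set $\mu_0=(1-w)\nu+w\rho$. Dividing by $\sqrt{37t}$ places all points in the unit ball, and each is described by $O(t\log k)$ bits.

With probability $1-w$, let $x^+=x^-$ be a random anchor and put $y_v=0$. Otherwise, let $x^+$ be a probe conditioned on $\prod_j\sigma_j=1$, obtain $x^-$ by flipping its first sign, and put $y_v=\prod_{j\in T}v_j$. The parameter $v$ is uniform on $\{\pm1\}^K$.

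Write $\chi_v=\prod_{j\in T}\sigma_jv_j$. With gains computed before rescaling, $D(\mathbf C,v)=\frac{w}{37t}\,\mathbb E_\rho[\chi_vg_{\mathbf C}]$.

*Condition 1.* We work before rescaling. Let $\mathbf C^v$ have the centroids $6o_j+v_je_j$ and $6o_j-v_je_j/2$, for $j\in[K]$. The anchors of each block then have total loss $1/2$. On probes,

$$g_{\mathbf C^v}=37-\tfrac14\,1\{\sigma_j=-v_j\text{ for all }j\in T\}.$$

Since $t$ is odd, $\mathbb E_\rho[\chi_vg_{\mathbf C^v}]=2^{-t}/4$. We show that an optimal codebook $\mathbf C$, chosen in the ball of radius $\sqrt{37t}$, is close to some $\mathbf C^v$.

Cauchy–Schwarz on the blocks in $T$ gives $\|\mathbb E_\rho\,xx^\top\|\le37t^2/K$. By (1), the gain $g$ of any $m$ centroids satisfies

$$\mathbb E_\rho\,g_+\le37t^2m/K.\tag{13}$$

Let $S_j$ be the total loss of $\mathbf C$ on the anchors of block $j$. Comparing $\mathbf C$ with any $\mathbf C^v$ and using (13) gives $\sum_jS_j\le K/2+O(Kwt^2)$.

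Let $k_j$ count the centroids within distance $4$ of $6o_j$. These balls are disjoint, and an anchor served from outside its ball has loss above $9$. So $S_j\ge9,\,2,\,\frac12,\,0$ when $k_j=0,\,1,\,2,\,\ge3$, respectively. It follows that $\xi_j=S_j+k_j-\frac52$ is nonnegative, and is at least $\frac12$ unless $k_j=2$. Moreover,

$$\sum_j\xi_j\le O(Kwt^2)+1\le K\eta^4,\qquad\eta=O((wt^2)^{1/4})=O(c^{1/4}2^{-t}t^{-2}).$$

Call block $j$ *good* if $\xi_j\le\eta^2$. At most $\eta^2K$ blocks are not good.

A good block has two centroids, and $S_j\le\frac12+\eta^2<1$. They must split its anchors as $\{v_j\}$ and $\{0,-v_j\}$ for some sign $v_j$, since every other split costs at least $2$. By the bias–variance identity, both centroids are within $\eta$ of the corresponding centroids of $\mathbf C^v$. Choose $v_j$ arbitrarily in the other blocks.

Three terms now bound $\mathbb E_\rho|g_{\mathbf C}-g_{\mathbf C^v}|$.

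- A probe meets a block that is not good with probability at most $t\eta^2$. Such probes contribute $O(t^2\eta^2)$.
- On the other probes, the centroids of good blocks have a gain within $O(\sqrt t\,\eta)$ of $g_{\mathbf C^v}$. In particular, this gain is positive.
- The remaining centroids number at most $2\eta^2K+1\le3\eta^2K$. By (13), they add $O(t^2\eta^2)$ in expectation.

For small $c$, the total is at most $2^{-t}/8$. Thus $D(\mathbf C,v)\ge\gamma:=w2^{-t}/(296t)$ for this $v$. The reflections $e_j\mapsto-e_j$ preserve $\mu_0$, so they give an optimal codebook with the same property for every $v$.

*Condition 2.* For fixed $\mathbf C$ in the unit ball, $D(\mathbf C,v)$ has mean zero. Flipping one $v_j$ changes it by at most $4wt/K$. McDiarmid's inequality gives

$$\Pr_v(D\ge\gamma/2)\le\exp\big(-\Omega(K4^{-t}t^{-4})\big).$$

*Condition 3.* A moment with an odd exponent vanishes, unless the sets $T_i$ with odd exponents cover every block an even number of times.

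Consider $m\le R$ independent random $t$-sets, and reveal their elements one at a time. An even cover requires at least $mt/2$ repeated elements. Each repetition has conditional probability at most $2mt/K$. So, when $8Rt\le K$, an even cover has probability at most $(8Rt/K)^{mt/2}$.

If $R\le K(3n)^{-2/t}/(8t)$, a union bound shows that genericity fails with probability at most

$$\sum_{m\ge1}n^m(8Rt/K)^{mt/2}\le\sum_{m\ge1}3^{-m}=\tfrac12.$$

Both conditions therefore hold with $R=Ke^{-O(\sqrt{\log n})}$, which exceeds $20q^2$ when $A_2$ is large. Since $\gamma=e^{-O(\sqrt{\log n})}$, Lemma 4 gives the theorem. ∎
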